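\documentclass[aps,prl,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\fR}{\mathfrak R}

\begin{document}

\title{The free energy of deep feedforward networks with Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a feedforward network of arbitrary fixed depth, with proportional widths, Lipschitz activations, quenched Gaussian weights and biases, and inputs from a finite alphabet. For every energy that is a Lipschitz function of the empirical laws and radii of the layers, we prove that the free energy of the inputs has a thermodynamic limit at every temperature. When the neurons carry Gaussian noise of variance $\Delta>0$, the limit is an explicit variational principle: a supremum over one probability law per layer of an inf--sup over one pair of Parisi paths per weight matrix. The principle (i) gives the free energy of the noiseless network up to $O(\sqrt\Delta)$, (ii) determines the limit of its ground-state energy, and (iii) is bounded above by its replica-symmetric and finite-step restrictions. Finally, (iv) for odd activations, zero biases and prescribed symmetric laws, it yields a sufficient condition for the annealed value to fail, a counterpart at every depth of the Hopfield condition $T<1+\sqrt\alpha$.
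\end{abstract}

\maketitle

\paragraph{Introduction.}
A feedforward network with layers $\ell=0,\dots,L$ of widths $n_\ell$ processes an input $y^0\in\R^{n_0}$ through the recursion
\begin{equation}\label{eq:net}
x^{\ell-1}=f_{\ell-1}(y^{\ell-1}),\qquad
h^\ell=\frac{W_\ell\,x^{\ell-1}}{\sqrt N}+\sqrt{b_\ell}\,\xi^\ell,\qquad
y^\ell=h^\ell+\sqrt\Delta\,z^\ell .
\end{equation}
Here $N=\sum_\ell n_\ell$, the activations $f_\ell$ act coordinatewise, and $b_\ell,\Delta\ge0$. The weights $W_\ell$, the biases $\xi^\ell$ and the noises $z^\ell$ have independent standard Gaussian entries. We work in the proportional regime $n_\ell/N\to\alpha_\ell>0$. A typical input is easy to follow: each layer looks Gaussian, with a variance given by a scalar recursion \cite{Poole}. Other basic questions concern the exponentially rare inputs of one fixed network. How many inputs produce an output with given statistics? How large can the output be? How close does the range of the network come to a given target, as one asks when inverting a generative model \cite{Bora}? These are questions about a quenched free energy, in which the weights are the disorder and the input is the spin configuration.

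For $L=1$ this is Gardner's perceptron \cite{Gar88}. Its quadratic case is the Hopfield model with Gaussian patterns, which Camilli, Contucci and Mingione solved by treating the radius of a Gaussian hidden layer as a thermodynamic variable \cite{CCM}. General one-layer energies are treated in \cite{OAI,CCGM,CMperc}. The authors of \cite{CCM} suggest using one Laplace principle per layer to reach deep Boltzmann machines. Those have a Hamiltonian that is linear in the weights, and for bounded spins they belong to the non-convex Gaussian spin glasses solved in \cite{CIM26,CM26,BCHIM}. For feedforward networks with $L\ge2$, the formulas we know of concern Bayes-optimal inference, where replica symmetry holds \cite{MKMZ,Gab18,CX}. Neither existing theory applies to the general problem. The energy is not a Gaussian field, since the weights sit inside nested nonlinearities. The one-layer theorems cannot be iterated, since the spins of the second layer range over the image of the first, a random set with no product structure.

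In this Letter we compute this free energy at every depth, with no assumption of replica symmetry or high temperature. The main text gives the result, the mechanism and some consequences. The proofs are in the End Matter.

\paragraph{The result.}
We assume throughout that the $f_\ell$ are Lipschitz, as ReLU and $\tanh$ are, and we set $f_L=0$. The input has independent coordinates with a finitely supported law $\mu$, for instance uniform on $\{\pm1\}$. Let $\hat\nu=(\hat\nu_0,\dots,\hat\nu_L)$ be the empirical laws of the coordinates of $y^0,\dots,y^L$. Let $U$ be a function of $L+1$ laws with finite second moments, Lipschitz for the distance
\begin{equation}\label{eq:dist}
d(\nu,\nu')=\sum_\ell\Big(\mathcal W_1(\nu_\ell,\nu'_\ell)+\big|\nu_\ell(y^2)^{1/2}-\nu'_\ell(y^2)^{1/2}\big|\Big),
\end{equation}
where $\mathcal W_1$ is the Wasserstein distance and $\nu(u)=\int u\,d\nu$. An example is $U(\nu)=\sum_\ell\nu_\ell(u_\ell)$ with Lipschitz potentials $u_\ell$. The inverse temperature is included in $U$, and the quenched pressure is
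\begin{equation}\label{eq:pressure}
P_N(U,\Delta)=\frac1N\log\E_{y^0,z}\,e^{NU(\hat\nu)} .
\end{equation}

A \emph{path} is a bounded, nonnegative, nondecreasing, right-continuous function $a$ on $[0,1)$, and $a(1)$ is its limit at $1$. Let $\fR$ be the Ruelle cascade whose overlap $\gamma\wedge\gamma'$ is uniform on $[0,1]$. Let $w^a$ denote a centered Gaussian field on it with covariance $a(\gamma\wedge\gamma')$ \cite{Pan13,CM25}; different fields are independent. For a compactly supported measure $\rho$ and law $\nu_\ell$, set
\begin{align}
\Phi_\ell(a,p;\rho)&=\E\log\iint e^{\,y\,w^a(\gamma)-\frac12a(1)y^2+f_\ell(y)\,w^p(\gamma)-\frac12p(1)f_\ell(y)^2}\,\rho(dy)\,\fR(d\gamma),\nonumber\\
\Phi_\ell^{\nu}(a,p)&=\inf_{\lambda\ \rm bounded}\big\{\Phi_\ell(a,p;e^\lambda\nu_\ell)-\nu_\ell(\lambda)\big\}.\label{eq:Phi}
\end{align}
Let $Q_\ell=\alpha_\ell\,\nu_\ell(f_\ell^2)$. For $\ell\ge1$ and a path $q\le Q_{\ell-1}$, define
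\begin{equation}\label{eq:dual}
v(t)=\Delta+Q_{\ell-1}-\int_0^1\max\{t,q(r)\}\,dr,\qquad
\tilde q(r)=\int_{-b_\ell}^{q(r)}\frac{dt}{v(t)^2},
\end{equation}
and
\begin{equation}\label{eq:Psi}
\Psi^\nu_\ell(q,p)=\Phi^\nu_\ell(\tilde q,p)+\frac12\int_{-b_\ell}^{Q_{\ell-1}}\Big(\frac{\nu_\ell(y^2)}{v(t)^2}-\frac1{v(t)}\Big)dt .
\end{equation}
The input layer has no incoming path, and we put $\Psi^\nu_0(\cdot,p)=\Phi^\nu_0(0,p)$. With $p_L=0$, let
\begin{equation}\label{eq:phi}
\cJ(\nu;q,p)=\sum_{\ell=0}^L\alpha_\ell\,\Psi^\nu_\ell(q_{\ell-1},p_\ell)+\frac12\sum_{\ell=0}^{L-1}\int_0^1q_\ell\,p_\ell,\qquad
\varphi(\nu)=\inf_q\,\sup_p\,\cJ(\nu;q,p),
\end{equation}
where $q=(q_\ell)_{\ell<L}$ ranges over paths with $q_\ell\le Q_\ell$ and $p=(p_\ell)_{\ell<L}$ over all paths. Finally, with $D$ the relative entropy, let
\begin{equation*}
I(\nu)=\alpha_0D(\nu_0\|\mu)+\sum_{\ell\ge1}\alpha_\ell\,D\big(\nu_\ell\,\|\,\mathcal N(0,\Delta)\big).
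\end{equation*}

\emph{Theorem 1.} Under the assumptions above, for every $L\ge1$ and $\Delta>0$, almost surely and in expectation,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}P_N(U,\Delta)=P(U,\Delta)=\sup_\nu\big\{U(\nu)+\varphi(\nu)-I(\nu)\big\},
\end{equation}
the supremum running over compactly supported laws $\nu_0,\dots,\nu_L$.

\emph{Corollary.} For the noiseless network, $\Delta=0$, the pressure $P_N(U,0)$ and the maximum of $U(\hat\nu)$ over all inputs converge almost surely and in expectation. Their limits $P(U,0)$ and $U_{\max}$ satisfy
\begin{equation}\label{eq:noiseless}
|P(U,0)-P(U,\Delta)|\le C\sqrt\Delta\quad(0<\Delta\le1),\qquad
\Big|U_{\max}-\frac1\beta P(\beta U,\beta^{-2})\Big|\le\frac C\beta\quad(\beta\ge1),
\end{equation}
with $C$ independent of $\Delta$ and $\beta$.

For instance, $U=\nu_L(y^2)^{1/2}$ gives the largest norm of an output. With the opposite sign, and the last bias read as a target, it gives the distance from a Gaussian vector to the range of the network.

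\paragraph{The mechanism.}
The proof has three steps. The first is to take all the preactivations $y=(y^0,\dots,y^L)$ as spins. Under \eqref{eq:net}, their density with respect to independent variables of laws $\mu$ and $\mathcal N(0,\Delta)$ is $e^{H(y)}$, where
\begin{equation}\label{eq:H}
H(y)=\sum_{\ell=1}^L\Big(\frac{y^\ell\cdot h^\ell}\Delta-\frac{|h^\ell|^2}{2\Delta}\Big).
\end{equation}
The nesting has disappeared, and only neighboring layers interact. The first term is a deep Boltzmann machine with the two-component spins $(y_i,f_\ell(y_i))$. The second is a Hopfield energy at negative temperature. Its Hubbard--Stratonovich field would be imaginary, so $H$ is still not a Gaussian spin glass.

The second step is to fix the empirical law of each layer, as is done for vector spins in \cite{BCHIM}. Let $\varphi_N(y)=\frac1N\E\log\mathrm{Av}_\pi\,e^{H(\pi y)}$, where $\mathrm{Av}_\pi$ is the average over permutations of the neurons within each layer.

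\emph{Theorem 2.} Let $\Delta>0$, and let $y=y(N)$ have uniformly bounded coordinates and empirical laws converging to $\nu$. Then $\varphi_N(y)\to\varphi(\nu)$. Moreover, if the paths $q_\ell\le Q_\ell$ are constant on the intervals of a finite partition $\zeta$ of $[0,1)$, then
\begin{equation}\label{eq:step}
\varphi(\nu)\le\sup\big\{\cJ(\nu;q,p):\ p\text{ constant on the intervals of }\zeta\big\}.
\end{equation}

The third step is a Laplace principle over the laws, which gives \eqref{eq:main}.

\paragraph{The law of a layer as a thermodynamic variable.}
In the Hopfield model a Gaussian layer enters only through its radius \cite{CCM}. An activation breaks this rotation invariance, and the whole law $\nu_\ell$ takes the place of the radius. The radial argument is still needed at one point. With an unbounded activation, a single neuron of size $\sqrt N$ shifts the entire next layer at an entropic cost of order $N$, so condensation cannot be discarded. However, Gaussian weights see a condensate only through two radii, those of its preactivations and of its activations. It can therefore be spread over a small fraction of bounded neurons at negligible cost. This is why compactly supported laws suffice in \eqref{eq:main}.

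\paragraph{The model at fixed laws.}
A hidden neuron feels two fields. The incoming one has covariance given by the overlap $q_{\ell-1}$ of the previous layer. The outgoing one has covariance given by the overlap $p_\ell$ of the residuals
\begin{equation*}
g^{\ell+1}=(y^{\ell+1}-h^{\ell+1})/\Delta .
\end{equation*}
On a cascade, the negative Hopfield term can be integrated exactly. It replaces $q$ by $\tilde q$ and produces the Crisanti--Sommers \cite{CS92} type integral in \eqref{eq:Psi}. What remains is a spin in a linear field, whose functional at fixed law is concave by \cite{BCHIM}. Thus $\Psi^\nu_\ell$ is concave in the outgoing path. In the incoming path we use only monotonicity.

The two properties give the two bounds. For the upper bound we remove the last layer neuron by neuron, replace it by a cascade field on the previous layer, and repeat. Monotonicity controls each removal, whatever the earlier layers are. This is a discrete form of Mourrat's contact-point argument \cite{Mou21}; see \cite{CMperc} for a Hamilton--Jacobi treatment of one layer. For the lower bound we grow all layers together in an Aizenman--Sims--Starr scheme \cite{ASS}. The increment is a value of $\cJ$ that is stationary in $p$, hence maximal in $p$, hence at least $\varphi$. This way of selecting a stationary point is due to Chen, Issa and Mourrat \cite{CIM26}, building on \cite{CM25}.

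\paragraph{Replica-symmetric restriction.}
By \eqref{eq:step}, restricting both $q$ and $p$ to a common partition gives an upper bound on $\varphi$, and so on $P$. Constant paths give the replica-symmetric bound.

Suppose that $b_\ell=0$, the $f_\ell$ are odd, the $\nu_\ell$ are symmetric, and $Q_\ell>0$ for $\ell<L$. Then $\cJ(\nu;0,0)$ is the annealed value $\varphi_{\rm ann}=\lim\frac1N\log\E e^{H(y)}$. For $\ell\ge1$ set $V_\ell=\Delta+Q_{\ell-1}$, $\kappa_\ell=(\nu_\ell(y^2)-V_\ell)/V_\ell^2$ and $c_\ell=\nu_\ell(yf_\ell)/V_\ell$, and let $\kappa_0=c_0=0$. For small constant paths $a,p$, the choice $\lambda=0$ in \eqref{eq:Phi} is stationary up to $O(a^2+p^2)$. By the implicit function theorem the optimal $\lambda$ is of that order, and it does not affect the second-order expansion
\begin{equation*}
\Psi^\nu_\ell(q,p)=\Psi^\nu_\ell(0,0)-\tfrac14\big[\kappa_\ell^2q^2+2c_\ell^2qp+\nu_\ell(f_\ell^2)^2p^2\big]+o(q^2+p^2).
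\end{equation*}
By concavity, the supremum in \eqref{eq:step} is attained at $p=O(q)$. Maximizing the quadratic form, we conclude that $\varphi(\nu)<\varphi_{\rm ann}$ as soon as some $q\in\R_+^L$ satisfies
\begin{equation}\label{eq:instab}
\sum_{\ell=0}^{L-1}\frac{\alpha_\ell}{Q_\ell^2}\big(q_\ell-\alpha_\ell c_\ell^2q_{\ell-1}\big)_+^2<\sum_{\ell=1}^L\alpha_\ell\,\kappa_\ell^2\,q_{\ell-1}^2 .
\end{equation}
As a check, take $L=1$, Ising inputs, $\Delta\to0$, and the annealed Hopfield radius $\nu_1(y^2)=V_1/(1-\beta)$ with $\beta<1$. Then \eqref{eq:instab} reads $1/\beta<1+\sqrt{\alpha_1/\alpha_0}$, the threshold of \cite{CCM}.

\paragraph{Discussion.}
Formula \eqref{eq:main} reduces the input landscape of a deep random network to a chain of one-neuron problems, coupled through a pair of paths at each weight matrix. Several questions remain open. We obtain the noiseless pressure as a limit of variational principles, and we do not prove a formula written directly at $\Delta=0$. We do not describe the optimal paths, so the type of replica symmetry breaking and its dependence on depth are unknown. Non-Gaussian weights are not covered: already for the binary Hopfield model the free energy depends on their law \cite{Ali}.

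\appendix

\section{A. Cascades and synchronization}

Constants $C,c>0$ do not depend on $N$, and $\Delta>0$ unless stated otherwise.

\emph{(a) Results used.} We rely on the following.

(F1) \cite[Theorems 1.1 and 2.4]{BCHIM}. The function $\Phi^\nu_\ell$ is concave in $(a,p)$. It is the limit of the cascade pressure per spin of $n$ spins $(y_i,f_\ell(y_i))$, uniformly distributed over the configurations of given empirical law, whenever these laws converge to $\nu_\ell$ within a compact set. (The function of \cite{BCHIM} is $-\Phi^\nu_\ell$, at the matrix path $\frac12{\rm diag}(a,p)$.) By a diagonal argument, $\Phi^\nu_\ell$ is then weakly continuous in $\nu_\ell$ on laws with a common compact support.

(F2) \cite{PanUM,Pan15,Pan13}. Suppose that finitely many bounded, jointly exchangeable Gram arrays $R^j$ have constant diagonals and satisfy the Ghirlanda--Guerra identities for all continuous functions of $(R^j_{12})_j$. Then their off-diagonal entries have the joint law of $(q^j(\gamma^a\wedge\gamma^b))$, where the $\gamma^a$ are sampled from $\fR$ and each $q^j$ is a path bounded by the diagonal of $R^j$.

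(F3) \cite[Ch.~2]{Pan13}, \cite[Sec.~4]{CM25}. For step paths, cascade functionals are given by the Parisi recursion. Tilting a cascade by a function of its Gaussian fields preserves the law of the overlaps.

\emph{(b) One neuron.} Fix $\ell\ge1$ and write $Q=Q_{\ell-1}$, $b=b_\ell$, $x=f_\ell(y)$. For a path $q\le Q$, let $h=w^{q+b}(\gamma)+\sqrt{Q-q(1)}\,z$ with $z$ standard Gaussian, let $g=(y-h)/\Delta$, and set
\begin{equation}\label{eq:neuron}
\Psi_\ell(q,p;\rho)=\E\log\iint\E_z\,e^{\,yh/\Delta-h^2/2\Delta+xw^p(\gamma)-\frac12p(1)x^2}\rho(dy)\,\fR(d\gamma).
\end{equation}
For $\ell=0$ omit the terms containing $h$. Let $\la\cdot\ra$ be the Gibbs measure of \eqref{eq:neuron}. For $F\in\{g,x\}$, let $\chi_F(r)$ be the mean of $F^1F^2$ under $\E\la\cdot\ra$ given $\gamma^1\wedge\gamma^2=r$. For step paths this is the second moment, at level $r$, of a martingale with terminal value $F$. Hence, also for general paths by approximation, $\chi_F$ is a path bounded by $\E\la F^2\ra$, and it is constant on every interval where $q$ and $p$ are both constant. Gaussian interpolation gives, along segments of paths,
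\begin{equation}\label{eq:deriv}
\dot\Psi_\ell=-\frac12\int_0^1\big(\dot q\,\chi_g+\dot p\,\chi_x\big).
\end{equation}
Integration by parts gives
\begin{equation*}
\E\la hg\ra=(Q+b)\big(\E\la g^2\ra-\Delta^{-1}\big)-\int_0^1(q+b)\chi_g\ge-(Q+b)/\Delta .
\end{equation*}
Since $h=y-\Delta g$, it follows that
\begin{equation}\label{eq:B}
\chi_g\le\E\la g^2\ra\le\Delta^{-2}\Big(2(Q+b)+\max_{{\rm supp}\,\rho}y^2\Big)\le B .
\end{equation}
Here $B$ can be taken the same for all layers and all laws supported in a given compact set.

We now integrate out the quadratic term. The claim is that
\begin{equation}\label{eq:absorb}
\Psi_\ell(q,p;\rho)=\Phi_\ell\big(\tilde q,p;e^{\tau y^2/2}\rho\big)-\frac12\int_{-b}^Q\frac{dt}{v},\qquad \tau=\int_{-b}^Q\frac{dt}{v^2}.
\end{equation}
By $L^1$ continuity it suffices to treat step paths. Let $q=q^{(k)}$ on $[\zeta_k,\zeta_{k+1})$, with $0=\zeta_0<\dots<\zeta_{K+1}=1$. Put $\delta_k=q^{(k)}-q^{(k-1)}$ and $v_k=v(q^{(k)})$, so that $v_{k-1}=v_k+\zeta_k\delta_k$ and $v_K=\Delta+Q-q^{(K)}$. With $w=w^{q+b}(\gamma)$,
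\begin{equation*}
\E_z\,e^{yh/\Delta-h^2/2\Delta}=\sqrt{\Delta/v_K}\;e^{-w^2/2v_K}\,e^{\,yw/v_K+\frac12y^2(1/\Delta-1/v_K)}.
\end{equation*}
For every positive function $F$, completing the square gives
\begin{equation*}
\E\Big[e^{-\zeta_k(w+\sqrt{\delta_k}z)^2/2v_k}F\Big(\frac{w+\sqrt{\delta_k}z}{v_k}\Big)\Big]
=\sqrt{\frac{v_k}{v_{k-1}}}\;e^{-\zeta_kw^2/2v_{k-1}}\,\E F\Big(\frac w{v_{k-1}}+\sqrt{\frac{\delta_k}{v_kv_{k-1}}}\,z\Big).
\end{equation*}
So level $k$ of the Parisi recursion turns $-w^2/2v_k$ into $-w^2/2v_{k-1}$ and adds the constant $\frac1{2\zeta_k}\log(v_k/v_{k-1})$. On the remaining function of $w/v_k$ it acts as the recursion for $\Phi_\ell$, with increment $\delta_k/(v_kv_{k-1})$. The constant and the increment are the integrals of $-1/2v$ and $1/v^2$ over $[q^{(k-1)},q^{(k)}]$. The average at the root accounts for $[-b,q^{(0)}]$ in the same way, and the average over $z$ for $[q^{(K)},Q]$. This proves \eqref{eq:absorb}, and with it
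\begin{equation}\label{eq:PsiInf}
\Psi^\nu_\ell(q,p)=\inf_\lambda\big\{\Psi_\ell(q,p;e^\lambda\nu_\ell)-\nu_\ell(\lambda)\big\}.
\end{equation}

By \eqref{eq:Psi} and (F1), $\Psi^\nu_\ell$ is concave in $p$. Also, $\Phi_\ell$ is Lipschitz in the paths for the $L^1$ norm, uniformly in $\lambda$. Hence $\cJ$ is jointly continuous on laws with a common compact support and uniformly bounded paths. Such sets of paths are compact in $L^1$, so $\varphi$ is lower semicontinuous on these laws.

\emph{(c) Elementary bounds.} Let $\cE$ be the event that all the Gaussian weight matrices and bias vectors in use have operator norm at most $4\sqrt N$. Its complement has probability $O(e^{-cN})$. All log-partition functions below have polynomially bounded second moments, so this complement is negligible in expectations. Regard $H$ as a function of independent arguments $(y,x)$. On $\cE$, for arguments of norm $O(\sqrt N)$,
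\begin{equation}\label{eq:lip}
|H(y,x)-H(y',x')|\le C\sqrt N\big(|y-y'|+|x-x'|\big),\qquad|\nabla_{W,\xi}H|\le C\sqrt N .
\end{equation}
The set $\cE$ is convex. By Gaussian concentration, on $\cE$ the logarithm of any fixed sum of terms $e^H$ is therefore within $tN+o(N)$ of its mean, except with probability $2e^{-ct^2N}$.

Let $\varphi^+(\nu)$ and $\varphi^-(\nu)$ be the upper and lower limits of $\varphi_N(y)$ in Theorem 2. By \eqref{eq:lip}, applied to sorted configurations, they do not depend on the choice of $y(N)$. They are also $\mathcal W_2$-Lipschitz on laws with bounded second moments.

\emph{(d) The perturbation.} Consider a sequence of Gibbs measures on countable sets, with finitely many overlaps (Gram kernels) and finitely many observables, the self-overlaps among them. These may depend on the disorder. We assume that they are uniformly bounded, and rescale them to be bounded by one.

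Put $s=N^{1/3}$. Let $Y_1,Y_2,\dots$ list the observables multiplied by $s^2$, followed by one Gaussian field for each nonconstant monomial in the overlaps. Given the disorder, these fields are independent and centered, with covariance $s^2$ times the monomial. Add $\sum_k2^{-k}\theta_kY_k$ to the Hamiltonian, where $\theta\in[1,2]^{\mathbb N}$. Call $Z(\theta)$ the partition function, and set
\begin{equation}\label{eq:A}
A(\theta)=\E\log Z(\theta)-8s^2\sum_k\big(\theta_k-\tfrac32\big)^2 .
\end{equation}
Integration by parts gives $|\partial_{\theta_k}\E\log Z|\le2^{1-k}s^2$. So $A$ attains its maximum, which differs from the unperturbed $\E\log Z$ by $O(s^2)=o(N)$.

\emph{Lemma.} Assume that $\sup_\theta\E|\log Z(\theta)-\E\log Z(\theta)|=O(\sqrt N)$, and that $\theta=\theta(N)$ maximizes $A$ up to $O(\sqrt N)$. Then every subsequence has a further one along which, under $\E\la\cdot\ra$, the observables converge to constants and the overlap arrays converge to arrays of the form (F2).

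\emph{Proof.} Comparison with $\theta_k=\frac32$ shows that $|\theta_k-\frac32|\le\frac14$ for large $N$. Fix $k$, let $\delta=N^{-1/12}$, and let $Z_\pm=Z(\theta\pm\delta e_k)$. Near-maximality gives
\begin{equation*}
\E\log Z_++\E\log Z_--2\E\log Z\le16s^2\delta^2+O(\sqrt N)=O(\sqrt N).
\end{equation*}
Set $a=\frac12\E\log(Z_+/Z_-)$. By Jensen's inequality and the concentration hypothesis,
\begin{equation*}
\E\big\la|2^{-k}\delta Y_k-a|\big\ra\le\log2+\E\max_\pm\big\{\log(Z_\pm/Z)\mp a\big\}=O(\sqrt N).
\end{equation*}
Thus $Y_k$ fluctuates by $O(N^{7/12})=o(s^2)$, and the observables concentrate. Now let $Y_k$ be Gaussian, and integrate $\E\la Y_kF\ra$ by parts, for a bounded function $F$ of the overlaps of finitely many replicas. Since the self-overlaps concentrate, this yields in the limit the Ghirlanda--Guerra identity for the corresponding monomial. Polynomials are dense, so (F2) applies. \hfill$\square$

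We use the Lemma through the standard cavity rule. Let $X>0$ be a continuous function of the observables and of finitely many fresh Gaussian fields, whose covariances $\Gamma(R)$ are continuous functions of the overlaps. Assume that $\E\la X^2+\log^2X\ra$ is bounded. After truncation and polynomial approximation, $\E\log\la X\ra$ and the bounded replica averages tilted by $X$ depend continuously on the law of the arrays \cite[Theorem 1.3]{Pan13}. They therefore converge to the same expressions computed on $\fR$. There, the part of each variance not carried by the cascade is integrated inside the logarithm, as in \eqref{eq:neuron}. In particular, if $X$ is the exponential of one field, then
\begin{equation}\label{eq:linear}
\E\log\la X\ra\to\frac12\Big(\Gamma(Q)-\int_0^1\Gamma(q(r))\,dr\Big),
\end{equation}
where $Q$ and $q$ collect the limiting self-overlaps and paths.

\section{B. The upper bound}

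Let $\nu$ be finitely supported, and take $y(N)$ with values in its support. Fix a partition $\zeta$ and paths $q_\ell\le Q_\ell$ constant on its intervals. In this section, step paths always refer to $\zeta$, and we use the discrete cascade with these parameters.

For a step path $p$, define $F_\ell(p)$ as follows. Keep only the layers $0,\dots,\ell$, each at its fixed law. Add to the Hamiltonian the cascade field $\sum_ix^\ell_iw^p_i(\gamma)-\frac12p(1)|x^\ell|^2$, and take $\frac1N\E\log$ of the average over permutations and over $\gamma$. Then $F_L(0)=\varphi_N(y)$, and $F_0(p)\to\alpha_0\Phi_0^\nu(0,p)$ by (F1). We claim that for $\ell\ge1$
\begin{equation}\label{eq:peel}
\limsup_NF_\ell(p)\le\alpha_\ell\Psi^\nu_\ell(q_{\ell-1},p)+\sup_{p'\le B}\Big\{\limsup_NF_{\ell-1}(p')+\frac12\int_0^1p'q_{\ell-1}\Big\},
\end{equation}
where $p'$ ranges over step paths.

\emph{(a) Releasing a layer.} Fix $\lambda$, and write $q=q_{\ell-1}$ and $\Psi(\cdot)=\Psi_\ell(\cdot,p;e^\lambda\nu_\ell)$. For $0\le j\le n_\ell$, consider the following system. The layers below $\ell$ keep their fixed laws, and layer $\ell-1$ carries a cascade field with step path $p'$. Layer $\ell$ has $j$ unconstrained neurons, with reference measure $e^\lambda\nu_\ell$ and cascade field $p$. Perturb the system as in A(d), with two overlaps: $R=x^{\ell-1}\cdot x'^{\ell-1}/N$ and the level at which two leaves of the cascade separate. Call $A_j(p',\theta)$ the resulting function \eqref{eq:A}, and set
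\begin{equation*}
a_j=\max\Big\{A_j(p',\theta)+\frac N2\int_0^1p'q\ :\ \theta\in[1,2]^{\mathbb N},\ p'\le B\,\frac{n_\ell-j}N\Big\}.
\end{equation*}
The configurations of layer $\ell$ with the prescribed law have $\nu_\ell^{\otimes n_\ell}$-probability $e^{-o(N)}$. Hence
\begin{equation}\label{eq:ends}
a_{n_\ell}\ge NF_\ell(p)+n_\ell\,\nu_\ell(\lambda)-o(N),\qquad
a_0\le N\sup_{p'\le B}\Big\{F_{\ell-1}(p')+\frac12\int_0^1p'q\Big\}+o(N).
\end{equation}

These systems satisfy the concentration hypothesis of the Lemma. Indeed, all the fields, including the perturbation, are sums of independent variables attached to the vertices of the tree. Condition on $W$, $\xi$ and the variables at the root. By the invariance of the cascade, $\log Z$ minus its conditional mean is a difference of two variables, each distributed as the logarithm of the total mass of the unnormalized cascade. It therefore has bounded variance. The conditional mean has variance $O(N)$ by the Gaussian Poincar\'e inequality.

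\emph{(b) Removing one neuron.} We show that $\limsup_N\max_j(a_{j+1}-a_j)\le\Psi(q)$. Take any sequence $j=j(N)$, and let $(p',\theta)$ attain $a_{j+1}$. By Jensen's inequality $A_{j+1}-A_j$ is uniformly bounded, so $\theta$ maximizes $A_j(p',\cdot)$ up to $O(1)$. The Lemma thus applies to the system with $j$ neurons.

Along a subsequence, let $q^*$ be the path of $R$. By (F3), the path of the level is the index of the interval of $\zeta$. The cavity rule and \eqref{eq:linear} give, for every step path $\bar p\le B$,
\begin{equation*}
A_{j+1}(p',\theta)-A_j(p',\theta)\to\Psi(q^*),\qquad
A_j(p'+\bar p/N,\theta)-A_j(p',\theta)\to-\frac12\int_0^1\bar p\,q^* .
\end{equation*}
The pair $(p'+\bar p/N,\theta)$ is admissible for $a_j$. Let $\bar q$ be the step path obtained by averaging $q^*$ over each interval of $\zeta$. Then
\begin{equation}\label{eq:incr}
\limsup(a_{j+1}-a_j)\le\Psi(q^*)+\frac12\int_0^1\bar p\,(\bar q-q).
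\end{equation}
On each interval, $q^*-\bar q$ is nondecreasing with mean zero, so its integral against any path $\chi_g$ is nonnegative. By \eqref{eq:deriv}, $\Psi(q^*)\le\Psi(\bar q)$. Now let $\bar p$ be the average of $\chi_g$ along the segment from $q$ to $\bar q$. It is a step path, bounded by $B$ thanks to \eqref{eq:B}, and
\begin{equation*}
\Psi(\bar q)=\Psi(q)-\frac12\int_0^1\bar p\,(\bar q-q).
\end{equation*}
With this choice the right side of \eqref{eq:incr} is at most $\Psi(q)$.

\emph{(c) Conclusion.} Sum over $j$, use \eqref{eq:ends}, and optimize over $\lambda$ with \eqref{eq:PsiInf}. The functions $F_{\ell-1}$ are uniformly Lipschitz on the compact set of step paths below $B$, so the supremum commutes with the upper limit. This proves \eqref{eq:peel}. Iterating from $\ell=L$ down to $\ell=1$ gives
\begin{equation}\label{eq:upper}
\varphi^+(\nu)\le\sup\big\{\cJ(\nu;q,p):\ p\le B\text{ constant on the intervals of }\zeta\big\}.
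\end{equation}
By the continuity of $\varphi^+$ and $\cJ$, this extends to compactly supported $\nu$: approximate $\nu$ by finitely supported laws and truncate $q_\ell$ at the corresponding $Q_\ell$. Step paths are dense, and $\sup_{p\le B}\cJ$ is continuous in $q$. Therefore $\varphi^+\le\varphi$.

\section{C. The lower bound}

\emph{(a) A soft constraint.} Let $\nu_\ell$ have finite support $\mathcal Y_\ell$. Write $\cS(\nu)=\sum_\ell\alpha_\ell S(\nu_\ell)$, where $S$ is the Shannon entropy. For arbitrary widths $n$ with total $N$, and a large constant $M$, put
\begin{equation*}
m_\ell(y)=\frac1N\#\{i:y_i^\ell=y\},\qquad G(m)=-M\sum_\ell|m_\ell-\alpha_\ell\nu_\ell|^2 .
\end{equation*}
Consider the Hamiltonian $H+NG(m)$ on $\prod_\ell\mathcal Y_\ell^{n_\ell}$, with the counting measure. Perturb it as in A(d), with $m$ among the observables and with the overlaps
\begin{equation*}
R_\ell=x^\ell\cdot x'^\ell/N,\qquad\hat R_\ell=g^{\ell+1}\cdot g'^{\ell+1}/N\qquad(0\le\ell<L).
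\end{equation*}
To keep these bounded, we project $g/\sqrt N$ in the perturbation onto a ball so large that the projection does nothing on $\cE$. Let $a(n)$ be the maximum of \eqref{eq:A}.

The concentration hypothesis holds. Given $(W,\xi)$, the perturbation contributes a variance $O(s^2)$. The overlaps are $O(N^{-1/2})$-Lipschitz in $(W,\xi)$, so the conditional mean of $\log Z$ has gradient $O(\sqrt N+s^2/\sqrt N)$ in $L^2$, and the Poincar\'e inequality applies.

By \eqref{eq:lip} and Stirling's formula, on $\cE$ the logarithms of the sums of $e^H$ at two values $m,m'$ differ by at most $CN|m-m'|^{1/2}+o(N)$. With high probability the perturbation is uniformly $o(N)$. Hence there are numbers $\varepsilon_M\to0$, as $M\to\infty$, with the following property. If $n/N\to\alpha$, then
\begin{equation}\label{eq:soft}
a(n)/N\le\varphi_N(y)+\cS(\nu)+\varepsilon_M+o(1),
\end{equation}
and the Gibbs measure concentrates on the set where $|G(m)|\le\varepsilon_M$ and $|m_\ell/\alpha_\ell-\nu_\ell|\le\varepsilon_M$ for all $\ell$.

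\emph{(b) Two cavity moves.} The \emph{base} system has widths $n$, but its weights are divided by $\sqrt{N+1}$ instead of $\sqrt N$. The concentration statements of (a) hold for it too. We enlarge it in two ways.

(i) Add to layer $\ell$ a neuron with value $y_*$, incoming field $h_*$ and outgoing weights $w$. This gives the system with widths $n+e_\ell$. With $x_*=f_\ell(y_*)$, the Boltzmann weight is multiplied by
\begin{equation*}
X_\ell=\sum_{y_*\in\mathcal Y_\ell}\exp\Big(\frac{y_*h_*}\Delta-\frac{h_*^2}{2\Delta}+\frac{x_*\,w\cdot g^{\ell+1}}{\sqrt{N+1}}-\frac{x_*^2|w|^2}{2\Delta(N+1)}+\frac{\partial G}{\partial m_\ell(y_*)}+G-m\cdot\nabla G+O(N^{-1})\Big).
\end{equation*}
The terms with $h_*$ are absent for $\ell=0$, and those with $w$ are absent for $\ell=L$.

(ii) Add $W'_{\ell+1}x^\ell/\sqrt{N(N+1)}$ to each $h^{\ell+1}$, with fresh Gaussian matrices $W'$. This gives, in law, the system with widths $n$. The weight is multiplied by
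\begin{equation*}
X'=\exp\sum_{\ell<L}\Big(\frac{g^{\ell+1}\cdot W'_{\ell+1}x^\ell}{\sqrt{N(N+1)}}-\frac{|W'_{\ell+1}x^\ell|^2}{2\Delta N(N+1)}\Big).
\end{equation*}
Both factors satisfy the moment condition of the cavity rule on $\cE$.

\emph{(c) The moves do not affect the perturbation.} Each enlarged system has its own perturbation. We show that replacing it by that of the base system changes $\E\log Z$, and the average of any bounded function of two replicas, by $O(N^{-1/6})$. This bound is uniform in $n$ and $\theta$.

Work on $\cE$. Let $\delta g$ be the change of the residuals of the old neurons, so that $|\delta g|\le C$, and put $h_*=0$ in case (ii). On two configurations $\omega^1,\omega^2$, the covariance and the deterministic part of the perturbation change by at most $s^2T/N$, where
\begin{equation*}
T=C\Big(1+\sum_{a=1,2}h_*(\omega^a)^2+\sum_{a,b=1,2}\sum_\ell\big|g^\ell(\omega^a)\cdot\delta g^\ell(\omega^b)\big|\Big)\le C'\Big(\sqrt N+\sum_{a=1,2}h_*(\omega^a)^2\Big).
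\end{equation*}
Interpolate from the base perturbation, at $t=0$, to the new one, at $t=1$. The derivatives of the quantities of interest are $O(s^2\E\la T\ra_t/N)$, so it remains to bound $\E\la T\ra_t$.

For fixed configurations, $h_*$ and $g\cdot\delta g$ are centered Gaussian in the fresh variables, with bounded variance. Jensen's inequality over these variables gives $\E\log\la e^{2cT}\ra_0\le C$ for a small $c>0$.

To pass to $t>0$ we use a comparison. Suppose that the covariance of a Gaussian field changes by at most $\epsilon(\omega)+\epsilon(\omega')$. Then the new $\E\log Z$ lies between the old ones with $\pm2\epsilon$ added to the Hamiltonian, because these terms give a sign to the derivative of the interpolation. Apply this to the numerator and the denominator of $\la e^{cT}\ra_t$, both partition functions of two replicas, using the second bound on $T$. Since $s^2/N\to0$, for large $N$ we get
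\begin{equation*}
c\,\E\la T\ra_t\le\E\log\la e^{cT}\ra_t\le\frac{Cs^2}{\sqrt N}+\E\log\la e^{2cT}\ra_0-\E\log\la e^{-cT}\ra_0=O(N^{1/6}).
\end{equation*}
In the last step, $-\log\la e^{-cT}\ra_0\le c\la T\ra_0\le\log\la e^{2cT}\ra_0$. The claim follows, as $s^2N^{1/6}/N=N^{-1/6}$.

In particular, each move changes $\E\log Z(\theta)$ by $O(1)$, uniformly in $n$ and $\theta$. At a maximizer of \eqref{eq:A} the sum $\sum_k(\theta_k-\frac32)^2$ is bounded, so the penalty changes by $o(1)$ when $N$ changes by one. Hence $|a(n+e_\ell)-a(n)|\le C$.

\emph{(d) The value of the increment.} Take any sequence of widths with $n/N\to\alpha$, and let $\theta$ attain $a(n)$. By (c), $\theta$ maximizes \eqref{eq:A} for the base system up to $O(1)$, so the Lemma applies. Along a subsequence, let $m_\ell\to\alpha_\ell\nu'_\ell$. Let $q_\ell,p_\ell$ be the paths of $R_\ell,\hat R_\ell$, and let $Q_\ell,\hat Q_\ell$ be their self-overlaps. Thus, from here on, $Q_\ell=\alpha_\ell\nu'_\ell(f_\ell^2)$. Set
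\begin{equation*}
\eta_\ell=\hat Q_\ell-\frac{\alpha_{\ell+1}}\Delta\quad(\eta_L=0),\qquad
\lambda_\ell(y)=\frac{\partial G}{\partial m_\ell(y)}+\frac12\eta_\ell f_\ell(y)^2,
\end{equation*}
with $G$ and its derivatives evaluated at the limit of $m$. Let $\rho_\ell$ give mass $e^{\lambda_\ell(y)}$ to each $y\in\mathcal Y_\ell$. The squared norms in $X_\ell$ and $X'$ obey the law of large numbers. So the cavity rule and \eqref{eq:linear} give
\begin{equation*}
\E\log\la X_\ell\ra\to\Psi_\ell(q_{\ell-1},p_\ell;\rho_\ell)+G-m\cdot\nabla G,\qquad
\E\log\la X'\ra\to\frac12\sum_{\ell<L}\Big(\eta_\ell Q_\ell-\int_0^1q_\ell p_\ell\Big).
\end{equation*}
Now $\sum_\ell\alpha_\ell=1$ and $\sum_\ell\alpha_\ell\nu'_\ell(\lambda_\ell)=m\cdot\nabla G+\frac12\sum_\ell\eta_\ell Q_\ell$. Using $\theta$ as a trial point for each $a(n+e_\ell)$, we obtain
\begin{equation}\label{eq:value}
\liminf\Big\{\sum_\ell\alpha_\ell\,a(n+e_\ell)-a(n)\Big\}\ge\sum_\ell\alpha_\ell\big[\Psi_\ell(q_{\ell-1},p_\ell;\rho_\ell)-\nu'_\ell(\lambda_\ell)\big]+\frac12\sum_{\ell<L}\int_0^1q_\ell p_\ell+G .
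\end{equation}

\emph{(e) Stationarity.} In the system with widths $n+e_\ell$, with its own perturbation, the neurons of layer $\ell$ are exchangeable. Hence, for every continuous function $F$ of the overlaps of two replicas,
\begin{equation*}
\E\big\la m_\ell(y)-\alpha_\ell\mathbf 1_{\{y_*=y\}}\big\ra\to0,\qquad
\E\big\la F\,(R_\ell-\alpha_\ell x_*^1x_*^2)\big\ra\to0\quad(\ell<L).
\end{equation*}
By (c) and the cavity rule, these identities pass to the Gibbs measure of $\Psi_\ell(q_{\ell-1},p_\ell;\rho_\ell)$.

The first says that the spin of this measure has law $\nu'_\ell$, which therefore has full support in $\mathcal Y_\ell$. So $\lambda_\ell-\log\nu_\ell'$ is a critical point, and hence a minimizer, of the convex function in \eqref{eq:PsiInf}. Consequently, for every path $p$,
\begin{equation}\label{eq:touch}
\Psi^{\nu'}_\ell(q_{\ell-1},p)+S(\nu'_\ell)\le\Psi_\ell(q_{\ell-1},p;\rho_\ell)-\nu'_\ell(\lambda_\ell),\qquad\text{with equality at }p=p_\ell .
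\end{equation}

The second says that $q_\ell-\alpha_\ell\chi_x$ is orthogonal in $L^2(0,1)$ to every function of the vector $(q(r),p(r))$ of all the paths. The level sets of this vector are intervals, and by A(b) the difference $q_\ell-\alpha_\ell\chi_x$ is constant on each of them. It is thus itself such a function, and $q_\ell=\alpha_\ell\chi_x$ almost everywhere.

By \eqref{eq:deriv}, the right side of \eqref{eq:touch} then has gradient $-q_\ell/2\alpha_\ell$ at $p_\ell$. The left side is concave and touches it from below at that point. Taking the derivative at $p_\ell$ along the segment towards any path $p$ gives
\begin{equation*}
\alpha_\ell\Psi^{\nu'}_\ell(q_{\ell-1},p)+\frac12\int_0^1q_\ell\,p\le\alpha_\ell\Psi^{\nu'}_\ell(q_{\ell-1},p_\ell)+\frac12\int_0^1q_\ell\,p_\ell .
\end{equation*}
Therefore the right side of \eqref{eq:value} equals $\sup_p\cJ(\nu';q,p)+\cS(\nu')+G$. By (a), it is at least
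\begin{equation*}
\sigma_M=\inf\big\{\varphi(\nu')+\cS(\nu'):\ \nu'_\ell\text{ a law on }\mathcal Y_\ell,\ |\nu'_\ell-\nu_\ell|\le\varepsilon_M\text{ for all }\ell\big\}-\varepsilon_M .
\end{equation*}

\emph{(f) Conclusion.} Grow random widths $n(N)$ by placing each new neuron in layer $\ell$ with probability $\alpha_\ell$. Then $n(N)/N\to\alpha$ almost surely, and the increments of $a$ are bounded. Fatou's lemma and (d)--(e) give $\liminf\E\,a(n(N))/N\ge\sigma_M$. Since $a$ is Lipschitz, the same bound holds for our deterministic widths. Combine this with \eqref{eq:soft} and let $M\to\infty$. The lower semicontinuity of $\varphi$ gives $\varphi^-(\nu)\ge\varphi(\nu)$.

The inequality extends to compactly supported $\nu$, because $\varphi^-$ is continuous and $\varphi$ is lower semicontinuous. With Appendix B we get $\varphi^+=\varphi^-=\varphi$, and \eqref{eq:upper} then gives \eqref{eq:step}. Theorem 2 is proved.

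\section{D. The Laplace principle}

\emph{(a) Discretization.} On $\cE$ the recursion \eqref{eq:net} gives $|y|\le C(\sqrt N+|z|)$, hence $N|U(\hat\nu)|\le C(N+\sqrt N|z|)$. We may therefore restrict \eqref{eq:pressure} to a ball $|y|^2\le\Lambda N$, with $\Lambda$ a large constant. Round the layers $\ell\ge1$ to the grid $\delta\mathbb Z$. By \eqref{eq:lip}, up to a factor $e^{O(\delta N)}$ the partition function becomes the sum, over grid configurations in the ball, of
\begin{equation}\label{eq:grid}
e^{NU(\hat\nu)+H(y)}\,\mu^{\otimes n_0}(y^0)\prod_{\ell\ge1}\Big(\frac\delta{\sqrt{2\pi\Delta}}\Big)^{n_\ell}e^{-|y^\ell|^2/2\Delta}.
\end{equation}
Fix a finite subset of the grid. For laws $\nu$ supported there, let $\nu^\delta$ be obtained by spreading each atom of $\nu_\ell$, $\ell\ge1$, uniformly over its grid interval. By Theorem 2, A(c) and Stirling's formula, the part of the sum with $\hat\nu=\nu$ is
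\begin{equation}\label{eq:class}
\exp N\big\{(U+\varphi-I)(\nu^\delta)+O(\delta)+o(1)\big\}.
\end{equation}
This holds almost surely, and for the expected logarithm. It is uniform in $\nu$, by compactness and a union bound over the polynomially many empirical laws. The constant in $O(\delta)$ depends on $\Lambda$ but not on the finite subset.

For the lower bound in \eqref{eq:main}, take compactly supported laws with finite $I$, enlarge $\Lambda$ if needed, and apply \eqref{eq:class} to their roundings. Averaging a density over grid intervals does not decrease its differential entropy. Letting $\delta\to0$ gives $\liminf P_N\ge P$.

\emph{(b) Spreading a condensate.} For the upper bound we must reduce the whole grid to a finite subset. Let $K$ be large and $\varepsilon=2\Lambda/K^2$. In a layer $\ell\ge1$, at most $\varepsilon N$ coordinates exceed $K$ in modulus. Complete them with coordinates of smallest modulus to a set $E_\ell$ of size $\lceil\varepsilon N\rceil$. The added coordinates contribute $O(\varepsilon N)$ to $|y^\ell|^2$ and to $|x^\ell|^2$.

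A \emph{cell} consists of the grid configurations with given sets $E_\ell$, given values on them, and given empirical laws off them. Counting sparse integer points in a ball shows that $e^{o_K(1)N}$ cells cover the sum, where $o_K(1)\to0$ as $K\to\infty$ at fixed $\delta$. By the concentration in A(c) and a union bound, it suffices to bound the expected logarithm of the sum of \eqref{eq:grid} over one cell, up to $o_K(1)N$.

In each layer choose two grid points $t_\pm$ with $|t_\pm|>K$, at which $f_\ell(t)^2/t^2$ is within $\varepsilon$ of its supremum and of its infimum over such grid points. For the large coordinates, the ratio $\sum_if_\ell(y_i)^2/\sum_iy_i^2$ lies between these two extremes. We can therefore replace the values on $E_\ell$ by values in $\{0,t_+,t_-\}$, changing both $|y^\ell_{E_\ell}|^2$ and $|x^\ell_{E_\ell}|^2$ by $O(\varepsilon N)$. There is enough room in $E_\ell$ because $|t_\pm|>K$.

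The law of the disorder is invariant under rotating the rows $E_\ell$ of $(W_\ell,\xi^\ell)$. It is also invariant under rotating, separately, the columns $E_\ell$ of $W_{\ell+1}$. Hence the law of $H$, as a process in the other coordinates, depends on $y^\ell_{E_\ell}$ and $x^\ell_{E_\ell}$ only through their two norms. By \eqref{eq:lip}, the replacement changes $\E\log\sum e^H$ by $O(\sqrt\varepsilon N)$. The logarithms of the other factors in \eqref{eq:grid} also change by $O(\sqrt\varepsilon N)$, since the empirical laws move by $O(\sqrt\varepsilon)$ in the distance \eqref{eq:dist}.

All configurations of the modified cell have the same empirical laws. These are supported in a finite subset of the grid that does not depend on $N$ or on the cell. Thus \eqref{eq:class} applies, and
\begin{equation*}
\limsup_NP_N\le P+O(\delta)+o_K(1)\qquad\text{almost surely}.
\end{equation*}
Let $K\to\infty$ and then $\delta\to0$. Finally, $|P_N|$ is bounded by a polynomial in the $\|W_\ell\|/\sqrt N$ and $|\xi^\ell|/\sqrt N$, which gives convergence in expectation. Theorem 1 is proved.

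\emph{(c) The noiseless network.} Run \eqref{eq:net} on the same input and the same disorder, with and without noise. On $\cE$ the layers differ by at most $C\sqrt\Delta\,|z|$, so the values of $NU(\hat\nu)$ differ by at most $C\sqrt{\Delta N}\,|z|$, with $C$ independent of $\Delta$. Since $|\log\E e^{\pm t|z|}|\le t\sqrt N+t^2/2$ for $t\ge0$,
\begin{equation*}
|P_N(\beta U,\Delta)-P_N(\beta U,0)|\le C\big(\beta\sqrt\Delta+\beta^2\Delta\big).
\end{equation*}
If $\mu_{\min}$ is the smallest mass of an atom of $\mu$, then for the noiseless network
\begin{equation*}
0\le\beta\max_{y^0}U(\hat\nu)-P_N(\beta U,0)\le\log(1/\mu_{\min}).
\end{equation*}
Apply Theorem 1, first with $\beta=1$ and $\Delta\to0$, then with $\Delta=\beta^{-2}$ and $\beta\to\infty$. Both almost sure limits exist and satisfy \eqref{eq:noiseless}. Convergence in expectation follows from the same polynomial bound as before. This proves the Corollary.

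\end{document}
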